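# Fastest Distributed Consensus at a Given Diameter: Chains of Stretched Rhombuses, Planar Networks and Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Replacing nodes of a path by rhombuses can accelerate distributed consensus without changing the diameter $D$ or destroying planarity. We determine how far such acceleration can go for symmetric weights of arbitrary sign. Ordinary rhombuses gain only a bounded factor. If their strands may be lengthened, the best spectral gap becomes $(\ln D-\ln\ln D+O(1))^2/(2D^2)$, and the same formula gives the best gap of all planar networks of diameter at least $D$.**

**We also classify the proper minor-closed classes that contain all paths. If such a class contains all chains of stretched rhombuses or all apex forests, its best gap has order $(\ln D/D)^2$. Otherwise the best gap has order $1/D^2$, as for the path.**

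## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. The best symmetric weights solve a semidefinite program [1], whose nonnegative version is the fastest mixing Markov chain problem [2]. On a path of diameter $D$, the optimal spectral gap is $1-\cos(\pi/(D+1))\sim\pi^2/(2D^2)$ [3, 4].

Jafarizadeh [5] studied Chain of Rhombus (CR) networks, observed that inserting a rhombus can make a path converge faster, and proposed extending this effect to other topologies. The insertion adds nodes but preserves both diameter and planarity. This raises two questions. How much faster than the path can a planar network of the same diameter be? Which substructures make an unbounded gain possible?

The closest earlier result is due to Louder and Souto [6], who answered a question of Benjamini and Curien [7]. They proved that the unweighted Laplacian gap of a planar graph is $O((\ln D/D)^2)$, with a constant depending on the maximum degree, and that certain triangulations of the sphere attain this order. Minor-closed classes have been classified by how the diameter controls treewidth [8] and pathwidth [9]. We know of no such classification for the spectral gap.

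This work answers the first question up to an additive constant in $D\sqrt{2\gamma}$, where $\gamma$ is the optimal gap, with no restriction on degrees or on the signs of the weights. The bound is attained by CR networks with subdivided edges. The second question is answered for proper minor-closed classes, where these chains turn out to be one of exactly two causes of unbounded gain.

Our planar upper bound follows the plan of [6], which combines volume growth with the circle packing method of Spielman and Teng [10]. The Chebyshev method of [11, 12] makes it sharp. The examples of [6] also widen exponentially along their length, as ours do. The main new ingredients are the extremal chains and a structure theorem: excluding one chain and one apex forest forces linearly many nested bottlenecks of bounded size.

Section II fixes notation and states the known results we use. Section III presents the main results, Section IV proves them, and Section V concludes. Two combinatorial lemmas are proved in Appendix A.

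## II. PRELIMINARIES

### *A. Distributed Consensus*

A network is a finite simple connected graph $G$ with node set $V$ and $N=|V|\ge2$. A weight matrix satisfies $W=W^T$, $W\mathbf 1=\mathbf 1$, and $W_{uv}=0$ for distinct nonadjacent $u,v$. Its entries may be negative. Its Second Largest Eigenvalue Modulus (*SLEM*) is $\|W-\mathbf 1\mathbf 1^T/N\|_2$, and the *optimal gap* is

$$\gamma=\gamma(G)=1-\min_W \mathit{SLEM}(W).$$

For an optimal $W$, the matrix $L=I-W$ satisfies

$$L\mathbf 1=0,\qquad \gamma\,(I-\mathbf 1\mathbf 1^T/N)\preceq L\preceq 2I. \tag{1}$$

For a class $\mathcal F$ of graphs, put

$$\Gamma_{\mathcal F}(D)=\sup\{\gamma(G):\ G\in\mathcal F\text{ is connected and has diameter at least }D\}.$$

### *B. Minors of Graphs*

A set of nodes is *connected* if it induces a connected subgraph. A graph $F$ is a *minor* of $H$ if its nodes can be assigned disjoint connected *branch sets* in $H$ so that adjacent nodes receive adjacent sets. A minor-closed class is *proper* if it omits some graph.

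A *two-terminal graph* has an ordered pair of distinct marked nodes. For such graphs, $F$ is a *rooted minor* of $H$ if, in addition, the branch set of each terminal of $F$ contains the corresponding terminal of $H$.

An *apex forest* is a graph that becomes a forest after deleting at most one node. Let $\mathcal A_q$ be the complete binary tree of depth $q$ together with a node adjacent to all its leaves. It is standard that each apex forest is a minor of $\mathcal A_q$ for all large $q$ (see [9]).

### *C. Circle Packings and Separators*

*Theorem A* (Koebe's theorem, as normalized in [10]): The nodes of a planar graph with $N\ge5$ can be represented by caps on the unit sphere of $\mathbf R^3$ so that the interiors are disjoint, adjacent nodes have tangent caps, and the centers of the caps sum to zero.

*Theorem B* [13]: If $G$ has no $K_q$ minor, there is a set $S$ of at most $q^{3/2}\sqrt N$ nodes such that $V\setminus S$ splits into two sets of size at most $2N/3$ with no edge between them.

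## III. MAIN RESULTS

### *A. Chain of Stretched Rhombuses (CSR) Networks*

A *stretched rhombus* of order $n\ge1$ and length $\ell\ge2$ consists of two *hubs* joined by $n$ internally disjoint paths of $\ell$ edges each. A *CSR network* is a sequence of stretched rhombuses, of any orders and lengths, in which consecutive ones share a hub. These networks are planar. The CR networks of [5] are those with all lengths equal to 2.

*Theorem 1:* Let $\mathcal F$ be either the class of planar graphs or the class of CSR networks. As $D\to\infty$,

$$\Gamma_{\mathcal F}(D)=\frac{(\ln D-\ln\ln D+O(1))^2}{2D^2}. \tag{2}$$

In contrast, every CR network of diameter $D$ has $\gamma\le96/D^2$.

The largest planar gain over the path is therefore $(\ln D-\ln\ln D+O(1))^2/\pi^2$. The networks attaining it are explicit. For $k\ge6$, let $G_k$ consist of a central hub with two identical arms. Read outwards, each arm has stretched rhombuses numbered $j=6,\dots,k$, with orders and lengths

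$$n_j=\lfloor k^2/j^2\rfloor,\qquad \ell_j=(j-4)\,n_j. \tag{3}$$

### *B. Minor-Closed Classes of Networks*

*Theorem 2:* Let $\mathcal F$ be a proper minor-closed class containing all paths. The following hold as $D\to\infty$, with constants depending on $\mathcal F$.

(a) If $\mathcal F$ contains all CSR networks or all apex forests, then $\Gamma_{\mathcal F}(D)=\Theta((\ln D/D)^2)$.

(b) Otherwise $\Gamma_{\mathcal F}(D)=\Theta(1/D^2)$.

Neither family can be dropped from (a). Apex forests never have two disjoint cycles, so they do not include all CSR networks. Minors of CSR networks have pathwidth at most 3, so they do not include all forests.

A single stretched rhombus belongs to both families. Hence forbidding any one stretched rhombus as a minor forces $\gamma=O(1/D^2)$. This applies, for example, to outerplanar networks.

All our constructions have nonnegative weight matrices, so both theorems also hold for the fastest mixing symmetric Markov chain. Moreover, giving every edge the weight $1/(2\Delta)$, where $\Delta$ is the maximum degree, shows that the unweighted Laplacian gap is at most $2\Delta\gamma$. In case (b) that gap is thus $O(\Delta/D^2)$, and the phenomenon found in [6] cannot occur.

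## IV. PROOFS OF MAIN RESULTS

In subsections A and B, $W$ is optimal and $L=I-W$. The indicator vector of a node set $E$ is $\mathbf 1_E$.

### *A. Bottlenecks*

A node set $S$ *covers* $E\subseteq V$ if it contains an end of every edge between $E$ and $V\setminus E$. Bounds from node cuts are familiar for nonnegative weights [14]. The next one allows either sign.

*Lemma 1:* If $S$ covers $E$, then $\mathbf 1_E^TL\mathbf 1_E\le8|S|$.

*Proof:* Use the seminorm $\|x\|_L=(x^TLx)^{1/2}$. The sets $E'=E\setminus S$ and $E''=V\setminus(E\cup S)$ are disjoint and have no edge between them. By (1),

$$\|\mathbf 1_{E'}\|_L^2+\|\mathbf 1_{E''}\|_L^2=\|\mathbf 1-\mathbf 1_S\|_L^2=\|\mathbf 1_S\|_L^2\le2|S|.$$

Hence $\|\mathbf 1_E\|_L\le\|\mathbf 1_{E'}\|_L+\|\mathbf 1_{E\cap S}\|_L\le2\sqrt{2|S|}$. ∎

A *cut sequence* of length $\tau$ and width $\sigma$ is a chain $\emptyset\ne E_1\subseteq\dots\subseteq E_\tau\ne V$ such that each $E_i$ is covered by at most $\sigma$ nodes and, for $i<\tau$, all neighbors of $E_i$ lie in $E_{i+1}$.

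*Lemma 2:* If $G$ has such a sequence, then $\gamma\le96\sigma/\tau^2$.

*Proof:* For $i<j$ we have $\mathbf 1_{E_i}^TL\mathbf 1_{E_j}=-\mathbf 1_{E_i}^TL\mathbf 1_{V\setminus E_j}=0$. By Lemma 1, the vector $f=\sum_i\mathbf 1_{E_i}$ satisfies $f^TLf\le8\sigma\tau$.

The inclusions are strict because $G$ is connected, so $f$ takes every value $0,\dots,\tau$. Its squared deviations from its mean therefore sum to at least $\tau^3/12$. Now apply (1). ∎

In a CR network, the balls of radii $0,\dots,D-1$ about an end hub form a cut sequence of width 1. This proves the last statement of Theorem 1.

### *B. Upper Bounds in Theorems 1 and 2(a)*

*Lemma 3:* If $G$ has no $K_q$ minor, then $\gamma\le36q^{3/2}/\sqrt N$. If $G$ is planar, then $\gamma\le16/N$.

For nonnegative weights, a planar bound of this order is proved in [15]. We use the same packing as [10, 15], and exact tangency takes care of the signs.

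*Proof:* Take $S$ from Theorem B. If $|S|>N/3$, the first bound is trivial. Otherwise one of the two sets, $E$, has $N/3\le|E|\le2N/3$. Then (1) and Lemma 1 give $2\gamma N/9\le8|S|$.

For the second bound we may assume $N\ge5$. Let the caps of Theorem A have centers $p_v$ and angular radii $r_v$, and put $c_v=\cos r_v$ and $s_v=\sin r_v$. For adjacent nodes, $p_u\cdot p_v=c_uc_v-s_us_v$. On the diagonal, $p_v\cdot p_v=(c_v^2-s_v^2)+2s_v^2$. Applying (1) to the three coordinates of $p$ gives

$$\begin{aligned}\gamma N\le\sum_{u,v}L_{uv}\,p_u\cdot p_v&=(\mathbf 1-c)^TL(\mathbf 1-c)-s^TLs+2\sum_vL_{vv}s_v^2\\&\le2\sum_v\big[(1-c_v)^2+2s_v^2\big]\le8\sum_v(1-c_v).\end{aligned}$$

The caps have areas $2\pi(1-c_v)$, so the last sum is at most 2. ∎

*Lemma 4:* Suppose that $G$ has diameter at least $D$ and $1-\gamma=1/\cosh\alpha$ with $0<\alpha\le1$. Then

$$e^{\alpha D}\le e^3\max(1,2\alpha N). \tag{4}$$

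*Proof:* We follow the polynomial method of [11, 12]. Assume $\alpha D>3$, and put $a=\lceil1/\alpha\rceil$ and $t=D-2a+1$. Then $t\ge D-3/\alpha>0$.

Let $X$ and $Y$ be the first and last $a$ nodes of a shortest path of length $D$. Their distance exceeds $t$, so $\mathbf 1_X^Tp(W)\mathbf 1_Y=0$ for every polynomial $p$ of degree $t$.

Choose $p(x)=T_t(x\cosh\alpha)/\cosh(t\alpha)$, where $T_t$ is the Chebyshev polynomial. Then $\|p(W)-\mathbf 1\mathbf 1^T/N\|_2\le1/\cosh(t\alpha)$, so $a^2/N\le a/\cosh(t\alpha)$. This gives $N\ge e^{\alpha D-3}/(2\alpha)$. ∎

Let $G$ belong to a fixed proper minor-closed class and have diameter at least $D$. Since $N>D$, Lemma 3 shows that $\alpha\le1$ when $D$ is large. In that range $\alpha^2/3\le\gamma\le\alpha^2/2$. Put $y=\alpha D$.

By Lemma 3, $N=O(\alpha^{-4})$. Then (4) gives $y^3e^y=O(D^3)$, so $y=O(\ln D)$. If $G$ is planar, then $N\le48/\alpha^2$, and (4) gives $ye^y\le96e^3D$, so $y\le\ln D-\ln\ln D+O(1)$. Both upper bounds now follow from $\gamma\le y^2/(2D^2)$.

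### *C. The Two Constructions*

Fix a node $z$, and let $V_t$ be the set of nodes at distance $t$ from it. Suppose that every edge joins consecutive levels, and that the edges carry positive weights with these properties:

- The weights at each node sum to at most 1.
- The total weight $c_t$ between $V_{t-1}$ and $V_t$ is shared equally by the nodes of $V_{t-1}$, and also by the nodes of $V_t$.

For the levels $t\ge1$, define

$$R_t=\sum_{s=1}^t\frac1{c_s},\qquad M_t=\sum_{s\ge t}|V_s|,\qquad\beta=\max_tR_tM_t.$$

*Lemma 5:* Some nonnegative weight matrix has $1-\mathit{SLEM}\ge2/(8\beta+1)$.

*Proof:* This is an application of the discrete Hardy inequality [16], whose short proof we include. Let $L_0$ be the weighted Laplacian and let $f(z)=0$. Let $\phi_t$ be the root mean square of $f$ on $V_t$, and put $\delta_t=\phi_t-\phi_{t-1}$. By equal sharing and the triangle inequality on each layer of edges, $f^TL_0f\ge\sum_tc_t\delta_t^2$.

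Comparison with $\int dx/\sqrt x$ gives

$$\sum_{s\le t}\frac1{c_s\sqrt{R_s}}\le2\sqrt{R_t},\qquad\sum_{t\ge s}|V_t|\sqrt{R_t}\le\sqrt\beta\sum_{t\ge s}\frac{|V_t|}{\sqrt{M_t}}\le2\sqrt{\beta M_s}.$$

By Cauchy–Schwarz and the first estimate, $\phi_t^2\le2\sqrt{R_t}\sum_{s\le t}c_s\sqrt{R_s}\,\delta_s^2$. Multiplying by $|V_t|$, summing, and using the second estimate yields $\|f\|_2^2\le4\beta f^TL_0f$.

By Cauchy interlacing, the nonzero eigenvalues of $L_0$ are at least $\lambda=1/(4\beta)$. They are at most 2 because the weighted degrees are at most 1. The matrix $I-2L_0/(2+\lambda)$ has the required properties. ∎

*Lower bound in Theorem 1.* In $G_k$, let $z$ be the central hub. In rhombus $j$, give weight $1/(2n_j)$ to the edges meeting a hub and $1/2$ to the others. The hypotheses of Lemma 5 hold.

Counting both arms, $c_t=1$ at the first and last steps of rhombus $j$, and $c_t=n_j$ at its other steps. These steps contribute at most $2+\ell_j/n_j=j-2$ to $\sum1/c_t$. The levels at which they end contain at most $2n_j\ell_j\le2k^4/j^3$ nodes. So for a step $t$ in rhombus $j$,

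$$R_t\le\sum_{i=6}^j(i-2)\le\frac{(j-1)^2}2,\qquad M_t\le\sum_{i\ge j}\frac{2k^4}{i^3}\le\frac{k^4}{(j-1)^2}.$$

Thus $\beta\le k^4/2$. With $x=k^2$, we obtain

$$\gamma(G_k)\ge\frac2{4x^2+1},\qquad\operatorname{diam}G_k=2\sum_{j=6}^k\ell_j=x\ln x+O(x). \tag{5}$$

Given a large $D$, take the least $k$ with $\operatorname{diam}G_k\ge D$. Applying (5) to $k-1$ and $k$ gives $D=x\ln x+O(x)$. Hence $D/x=\ln D-\ln\ln D+O(1)$. Since $D\sqrt{2\gamma(G_k)}\ge D/x-o(1)$, Theorem 1 is proved. ∎

*Lower bound in Theorem 2(a).* Only apex forests remain. Take the complete binary tree of depth $b\ge2$, replace each edge by a path of $\ell=2^b$ edges, and identify all leaves to one node $z$. The result is an apex forest of diameter at least $b2^b$.

Give weight $2^{-b}$ to the edges at $z$ and $1/3$ to the others. For a step $t$ in the generation consisting of $2^i$ paths,

$$R_t\le1+3\ell\sum_{j=i}^b2^{-j}\le7\ell\,2^{-i},\qquad M_t\le2\ell\,2^i.$$

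Thus $\beta\le14\cdot4^b$, and Lemma 5 gives $\gamma\ge4^{-b}/57$. The least $b$ with $b2^b\ge D$ satisfies $2^b=O(D/\ln D)$, which completes the proof of Theorem 2(a). ∎

### *D. Networks Excluding Both Constructions*

Let $\mathcal R_q$ be the chain of $q$ stretched rhombuses, each of order $q$ and length $q$. Each CSR network is a minor of $\mathcal R_q$ for all large $q$.

*Theorem 3:* For every $q\ge2$ there is a constant $\kappa$ with the following property. If $\tau\ge1$ is an integer and $G$ is a network of diameter at least $\kappa\tau$ with no $\mathcal R_q$ minor and no $\mathcal A_q$ minor, then $G$ has a cut sequence of length $\tau$ and width $2q$.

This implies Theorem 2(b). Indeed, the class in (b) excludes both $\mathcal R_q$ and $\mathcal A_q$ for some $q$. Lemma 2 with $\tau=\lfloor D/\kappa\rfloor$ gives the upper bound, and paths give the lower bound.

To prove Theorem 3, we show that if $G$ has neither a long chain nor a long cut sequence, then every long shortest path has many long side branches. Iterating this inside the branches produces $\mathcal A_q$. We need three notions.

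*Height functions.* Let $H$ be connected, $p$ a node, and $T$ a nonempty node set. The *height from $p$ to $T$* is

$$h(v)=\max_Q\ \min_{x\in Q}d_H(p,x),$$

where $Q$ ranges over walks from $v$ to $T$. It has two properties.

- **(H1)** We have $h\le d_H(p,\cdot)$, with equality along every shortest path from $p$ to a node of $T$. Heights of adjacent nodes differ by at most 1.
- **(H2)** For an integer $k\ge0$, delete the ball of radius $k$ about $p$. Then $\{h>k\}$ is the union of the remaining components that meet $T$. The set $\{h\le k\}$ is connected.

The first assertion of each property is immediate from the definition. For adjacent $v,v'$, we have $h(v')\ge\min(h(v),d_H(p,v'))\ge h(v)-1$. Finally, $\{h\le k\}$ consists of the ball and some components adjacent to it.

*Patterns.* Let $\mathcal S(n,0)$ contain only the two-edge path, with its ends as terminals. A member of $\mathcal S(n,b+1)$ is formed in two steps. First join $n$ members of $\mathcal S(n,b)$ in parallel, identifying their first terminals and identifying their second terminals. Then attach a pendant edge at either terminal, and move that terminal to its free end. Each family is closed under exchanging the terminals. The next two lemmas are proved in Appendix A.

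*Lemma 6:* Every member of $\mathcal S(2,2q)$ has an $\mathcal A_q$ minor.

*Lemma 7:* Suppose $H$ has a rooted minor in $\mathcal S(2n,b)$, and the edges at its second terminal are colored with two colors. Then one can delete all edges of one color and retain a rooted minor in $\mathcal S(n,b)$.

*Corridors.* A *corridor* of $G$ is a two-terminal graph $H$ obtained from a connected induced subgraph $G[X]$ by adding two new nonadjacent terminals $a,z$, each joined to a nonempty subset of $X$. We require that every node of $X$ with a $G$-neighbor outside $X$ be adjacent to a terminal. The *length* of the corridor is $d_H(a,z)$.

*Lemma 8:* Let $q\ge2$. Suppose that $G$ has no $\mathcal R_q$ minor and no cut sequence of length $\tau$ and width $2q$. Define

$$\kappa(n,0)=1,\qquad\kappa(n,b+1)=30q^2(2q+1)\,n\,\kappa(2n,b).$$

Then every corridor of length at least $\kappa(n,b)\tau$ has a rooted minor in $\mathcal S(n,b)$.

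*Proof:* We use induction on $b$, for all $n$ at once. The case $b=0$ is clear. For the step to $b+1$, put

$$\rho=10qn\,\kappa(2n,b)\,\tau,\qquad r=(2q+1)\rho.$$

Let $H$ be a corridor on $X$ of length at least $\kappa(n,b+1)\tau=3qr$, and let $P$ be a shortest path between its terminals.

*Step 1: a region without a large rhombus.* Choose $q$ consecutive disjoint segments $P_1,\dots,P_q$ of the interior of $P$, each with $2r+1$ nodes. Let $p_i$ be the midpoint of $P_i$, let $h_i$ be the height in $H$ from $p_i$ to $\{a,z\}$, and put $B_i=\{h_i\le r\}$. By (H1), $B_i\cap P=P_i$. In particular $B_i\subseteq X$.

The sets $B_i$ are pairwise disjoint. Indeed, let $i\ne j$. By (H2), a connected set that contains $p_j$ and avoids the $r$-ball about $p_i$ avoids $B_i$. The $r$-ball about $p_j$ is such a set, so it avoids $B_i$. By symmetry, $B_j$ avoids the $r$-ball about $p_i$. Hence $B_j$ is also such a set, and it avoids $B_i$.

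Take the ends of $P_i$ as the terminals of $G[B_i]$. Suppose that each $G[B_i]$ had the stretched rhombus of order $q$ and length $q$ as a minor rooted at its hubs. Contracting the edges of $P$ between the segments would give an $\mathcal R_q$ minor. So we may fix an index for which there is no such rooted minor. For this index write $B=B_i$ and $h=h_i$, and let $u,w$ be the ends of $P_i$.

*Step 2: small separators inside the region.* Let $g$ be the height in $G[B]$ from $u$ to $\{w\}$. Along $P\cap B$ it takes the values $0,\dots,2r$ in order, and there $h=|g-r|$.

Let $k\in\{r,r+q,\dots,r+\rho-q\}$. By (H2), the sets $\{g\le k\}\ni u$ and $\{g\ge k+q\}\ni w$ are connected. Every path between them in $G[B]$ has at least $q$ edges. After contracting the two sets, there cannot be $q$ internally disjoint paths between them, by the choice of $B$. Menger's theorem gives a separator $S\subseteq\{k<g<k+q\}$ with $|S|<q$. If $C$ is the component of $G[B]-S$ containing $u$, then

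$$\{g\le k\}\subseteq C,\qquad C\cup S\subseteq\{g<k+q\}. \tag{6}$$

Each of these $\rho/q$ separators meets fewer than $q$ of the $2q$ bands $\{j\rho<h\le(j+1)\rho\}$, $j=1,\dots,2q$. So some band is avoided by at least half of the separators. For this $j$, partition the nodes of $H$ into

$$Y=\{h\le j\rho\},\qquad M=\{j\rho<h\le(j+1)\rho\},\qquad Z=\{h>(j+1)\rho\}.$$

Then $Y\cup M\subseteq B$ and $a,z\in Z$.

List the separators avoiding $M$, with their components, as $(S_1,C_1),\dots,(S_t,C_t)$ in increasing order of $k$. We have $t\ge5n\tau$ and $C_i\cup S_i\subseteq C_{i+1}$. Call the sets $C_{i+1}\setminus C_i$ *slices*.

By (6), every slice meets $P$. Every node of $P$ in a slice has $r<g<r+\rho$, and hence lies in $Y$. A component of $G[M]$ avoids all the $S_i$, so if it meets a slice, it is contained in that slice.

*Step 3: many side branches.* We claim that the union of any $2\tau$ consecutive slices meets $M$. Suppose instead that $C_{i+\tau}\setminus C_{i-\tau}$ avoids $M$, and put

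$$E_s=Y\cap(C_{i+s}\setminus C_{i-s}),\qquad s=1,\dots,\tau.$$

These sets are nested and nonempty, and they omit $u$.

Consider an edge $vv'$ of $G$ with $v\in E_s$ and $v'\notin E_s$. By (H1), $v$ is not adjacent to a terminal. The definition of a corridor gives $v'\in X$, and then (H1) gives $v'\in Y\cup M\subseteq B$. Therefore $v'\in C_{i+s}\cup S_{i+s}$.

The node $v'$ cannot lie in $C_{i+s}\setminus C_{i-s}$, because that set avoids $M$ and $v'\notin E_s$. So either $v'\in S_{i+s}$, or $v'\in C_{i-s}$ and hence $v\in S_{i-s}$. Thus $S_{i-s}\cup S_{i+s}$ covers $E_s$ in $G$.

Now let $s<\tau$. Then $v'\in C_{i+s+1}$. Also $v'\notin C_{i-s-1}$, since otherwise $v\in C_{i-s-1}\cup S_{i-s-1}\subseteq C_{i-s}$. It follows that $v'\notin M$, and so $v'\in E_{s+1}$. We have obtained a cut sequence of length $\tau$ and width $2q$, a contradiction. This proves the claim.

There are $t-1\ge4n\tau$ slices. By the claim, we can choose $2n$ distinct components $X_1,\dots,X_{2n}$ of $G[M]$, each contained in a slice. None of them meets $P$.

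*Step 4: assembling the pattern.* By (H2), $Y\cup M$ is connected, and every component of $H[M\cup Z]$ contains a terminal. So each $X_i$ has $H$-neighbors in both $Y$ and $Z$.

Form $H_i$ from $G[X_i]$ by joining a first terminal to the nodes with an $H$-neighbor in $Y$, and a second terminal to those with an $H$-neighbor in $Z$. A node of $X_i$ with a $G$-neighbor outside $X_i$ has an $H$-neighbor in $Y\cup Z$, so $H_i$ is a corridor. By (H1), its length exceeds $\rho$. By induction, it has a rooted minor in $\mathcal S(2n,b)$.

The set $P\cap Z$ consists of two disjoint segments, containing $a$ and $z$ respectively. Every component of $H[Z]$ contains a terminal, so these segments extend to a partition of $Z$ into connected sets $Z_a$ and $Z_z$.

Color the edge from $x\in X_i$ to the second terminal of $H_i$ with one of $Z_a,Z_z$ that contains a neighbor of $x$. By Lemma 7, each $H_i$ has a rooted minor in $\mathcal S(n,b)$ that uses only one color. At least $n$ of these use the same color, which by symmetry we take to be $Z_z$.

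Contract each of $Y$, $Z_a$ and $Z_z$ to a node. The $n$ minors now lie in parallel between $Y$ and $Z_z$. The part of $P$ from $Z_a$ to $Y$ avoids all the $X_i$ and contracts to a pendant edge. This is a rooted minor of $H$ in $\mathcal S(n,b+1)$. ∎

*Proof of Theorem 3:* Take $\kappa=\kappa(2,2q)$. Attach a pendant terminal at each end of a diametral path of $G$. This gives a corridor with $X=V$ and length at least $\kappa\tau$.

If the cut sequence did not exist, Lemmas 8 and 6 would give an $\mathcal A_q$ minor of this corridor. Since $\mathcal A_q$ has minimum degree 2, deleting the two pendant nodes preserves that minor. This contradicts the hypothesis on $G$. ∎

## V. CONCLUSION

The rhombuses of [5] accelerate a path by a bounded factor. Stretching them raises the gain to $(\ln D-\ln\ln D+O(1))^2/\pi^2$, and with symmetric weights no planar network improves on this beyond the $O(1)$ term. In every proper minor-closed class containing all paths, the best gain is either bounded or of order $\ln^2D$. The second case occurs exactly when the class contains all CSR networks or all apex forests.

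We have not determined the $O(1)$ term in (2), nor the leading constants for general classes in Theorem 2. The constant obtained in Theorem 3 is large, and its true dependence on $q$ is left open.

## APPENDIX A

(Proofs of the two lemmas on patterns)

*Proof of Lemma 6:* Let $\mathcal T_p$ be the complete binary tree of depth $p$, with a first terminal joined to its root and a second terminal joined to all its leaves. It contains $\mathcal A_p$. Say that $F$ *has type* $(p,p')$ if it has as rooted minors both $\mathcal T_p$ and $\mathcal T_{p'}$ with its terminals exchanged.

We show that every $F\in\mathcal S(2,b)$ has a type with $p+p'\ge b$. The two-edge path has type $(0,0)$. Let $F\in\mathcal S(2,b+1)$. By symmetry, assume that its pendant edge is at the first terminal. Its two parts are rooted minors of $F$, and have types $(p_1,p_1')$ and $(p_2,p_2')$ with sums at least $b$. We may assume $p_1\ge p_2$.

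- If $p_1>p_2$, then $F$ has type $(p_1,p_2')$, and $p_1+p_2'\ge b+1$.
- If $p_1=p_2$, then the two parallel copies of $\mathcal T_{p_1}$ and the pendant edge form $\mathcal T_{p_1+1}$. So $F$ has type $(p_1+1,p_1')$.

For $b=2q$, one coordinate is at least $q$, which gives an $\mathcal A_q$ minor. ∎

*Proof of Lemma 7:* Let $z$ denote the second terminal. We first show that if the edges at $z$ of some $F\in\mathcal S(2n,b)$ are two-colored, then $F$ has a subgraph $F'\in\mathcal S(n,b)$ with the same terminals whose edges at $z$ have one color.

If $z$ has degree 1, discard half of the parallel parts at every stage of the construction of $F$. Otherwise $z$ is the common terminal of $2n$ parts in $\mathcal S(2n,b-1)$. Apply induction to each part, and keep $n$ parts that give the same color, together with the pendant edge.

Now let $F$ be a rooted minor of $H$, and fix a spanning tree of the branch set containing $z$. Each edge of $F$ at $z$ is represented by an edge of $H$ leaving this branch set. Extend that edge through the tree to a path starting at $z$, and give the edge of $F$ the color of the first edge of this path.

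Take $F'$ as above. Within the branch set of $z$, keep only the tree paths belonging to edges of $F'$. This represents $F'$ as a rooted minor of $H$ using one color at $z$. ∎
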